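\documentclass{amsart}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amssymb,amsthm,hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ws}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Symmetric Aggregation and New Matrix Multiplication Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Moosbauer and Poole found symmetric schemes with integer coefficients for
$5\times5$ and $6\times6$ matrices, of ranks $93$ and $153$. We do not lower
these two ranks, but we extend their results in two directions. For every $n$
divisible by $4$, we construct a $C_3\times\Z_2$-invariant $n\times n$ scheme
over $\Z$ of rank at most $n^3/3+27n^2/8+61n/6+12$. To our knowledge, the values
for $n=20,24,28,32,40$ are the best known with integer coefficients, although
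smaller rational schemes exist. We also give two families of rectangular
schemes over $\Z$. They compute five $5\times5$ products with a common left
factor using $85$ multiplications each, and six such $6\times6$ products using
$141$ each. They lower the recorded ranks of the formats $(3,10,15)$ and
$(7,14,16)$ from $335$ to $330$ and from $1022$ to $1010$, over every field.
\end{abstract}

\maketitle

\section{Introduction}

Strassen's algorithm~\cite{st} showed that saving a single multiplication in a
small matrix product can speed up all larger products. The number of
multiplications needed for a fixed format has been studied ever since.
Asymptotic constructions now give exponents far below
Strassen's~\cite{dupont,openai}, but they do not provide competitive schemes for
the sizes considered here.

For small formats, most recent progress is due to computer search, for example
numerical optimization~\cite{sm}, reinforcement learning~\cite{fawzi} and flip
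graphs~\cite{km,kw,perminov}. Moosbauer and Poole~\cite{mp} restricted the flip
graph to schemes that are invariant under $C_3$ or $C_3\times\Z_2$. They obtained
rank $93$ for $5\times5$ matrices and rank $153$ for $6\times6$ matrices. Their
schemes have integer coefficients and hence work over every field. The
corresponding exponents are slightly larger than $\log_2 7$.

For larger square matrices, the best schemes come from Pan's trilinear
aggregation~\cite{pan72,pan80,pan82}. For even $n$, Pan~\cite{pan80} used
$n^3/3+9n^2/2-n/3$ multiplications. Later versions~\cite{pan82,dis,hs,sz} reduced
the quadratic term, and Schwartz and Zwecher~\cite{sz} reached
$n^3/3+15n^2/4+61n/6+8$ for even $n\neq16$, with rational coefficients.
Khoruzhii, Gel\ss{} and Pokutta~\cite{lita} have since found smaller rational
schemes, including one of rank $14197$ for $n=32$ (see~\cite{sb,fm}).

In this paper we build symmetric schemes over $\Z$ by aggregation. For $n$
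divisible by $4$, we obtain a $C_3\times\Z_2$-invariant scheme of rank at most
\[
 \frac{n^3}{3}+\frac{27n^2}{8}+\frac{61n}{6}+12,
\]
and a further $n^2/8$ multiplications disappear in characteristic $2$. These
schemes have the symmetry group and the coefficient ring of the $6\times6$
scheme of~\cite{mp}. For $n=40$ the exponent is below $2.7676$. The rank is
smaller than that of~\cite{sz} by $3n^2/8-4$. The rational schemes
of~\cite{lita} are smaller still, so for square matrices we claim progress only
for integer coefficients.

We then consider several products that share a factor. We show that the format
$(n,m,nm)$ has rank at most $nm(nm+n+m-1)/2$ and that the format $(n,n,2n+2)$ has
rank at most $n^3+3n^2+2n+1$, again over $\Z$. Here we improve bounds of the
survey~\cite{perminov}, which admits rational coefficients as well. The first
family also reduces the cost per product for $5\times5$ and $6\times6$ matrices
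to $85$ and $141$, when five or six products, respectively, have the same left
factor. For a single product of either size we have no improvement on $93$ and
$153$.

\section{Schemes and their Symmetries}\label{sec:schemes}

All tensors in this paper are defined over $\Z$, unless stated otherwise. An
identity between such tensors remains valid over every field.

\begin{definition}
The matrix multiplication tensor of format $(n,m,p)$ is
\[
 \M_{n,m,p}=\sum_{i=1}^n\sum_{j=1}^m\sum_{k=1}^p
 a_{ij}\otimes b_{jk}\otimes c_{ki},
\]
where the $a_{ij}$, $b_{jk}$ and $c_{ki}$ are the standard bases of the three
matrix spaces. A \emph{scheme of rank $r$} is a list of $r$ tensors
$u\otimes v\otimes w$ with sum $\M_{n,m,p}$.
\end{definition}

A scheme of rank $r$ multiplies an $n\times m$ matrix by an $m\times p$ matrix
with $r$ multiplications and does not use commutativity. Its \emph{exponent} is
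$3\log r/\log(nmp)$.

In the square case we write $\M_n=\M_{n,n,n}$ and denote the standard basis by
$x_{ij}$ in all three factors. The group $C_3$ shifts the three factors
cyclically. The generator $\sigma$ of $\Z_2$ acts in every factor by
$x_{ij}\mapsto x_{n+1-i,n+1-j}$. These are the actions used in~\cite{mp}.

\begin{definition}
An $n\times n$ scheme is \emph{$C_3\times\Z_2$-invariant} if every element of
this group permutes its terms.
\end{definition}

We use the abbreviations
\[
 u^{\otimes3}=u\otimes u\otimes u,\qquad
 [u,v,w]=u\otimes v\otimes w+v\otimes w\otimes u+w\otimes u\otimes v.
\]
For example, Strassen's algorithm is the $C_3\times\Z_2$-invariant scheme
\begin{equation}\label{eq:strassen}
\begin{aligned}
 \M_2&=x_{11}^{\otimes3}+x_{22}^{\otimes3}
       +[x_{11},x_{12},x_{21}]+[x_{22},x_{21},x_{12}]\\
 &=(x_{11}+x_{22})^{\otimes3}
   +[x_{11},\,x_{12}-x_{22},\,x_{21}+x_{22}]
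   +[x_{22},\,x_{21}-x_{11},\,x_{12}+x_{11}].
\end{aligned}
\end{equation}
This identity still holds when the four variables are replaced by arbitrary
elements of a $\Z$-module.

\section{Symmetric Aggregation}\label{sec:square}

Our construction follows the outline of Pan's scheme~\cite{pan82}, as presented
in~\cite{hs,sz}. The matrices are split into four blocks, and each block is
enlarged so that its rows and columns sum to zero. Most products then cover
three terms of $\M_n$ at once, and the remaining errors form copies of $\M_2$.
We make two changes. We use signed sums of total weight one, which removes all
divisions. We also subtract diagonal entries, as in~\cite{gm}, in such a way that
pairs of products merge or cancel while the copies of $\M_2$ stay intact. We know
the construction of~\cite{lita} only from the accounts in~\cite{sb,fm}, and some
of these cancellations may also occur there.

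Throughout this section $n=4m$ with $m\geq1$. Put $h=2m$ and $I=\{0,\ldots,h\}$,
and define the weights
\[
 w_0=\cdots=w_m=1,\qquad w_{m+1}=\cdots=w_h=-1.
\]
Their sum is $1$. For a function $f$ of three indices in $I$, let
\[
 \ws{f}=\sum_{i,j,k\in I}w_iw_jw_k\,f(i,j,k).
\]
If $f$ does not depend on one of the indices, then that index and its weight can
be dropped from the sum.

\begin{definition}
A function of one or two indices in $I$, with values in a $\Z$-module, is
\emph{balanced} if its weighted sum over any one of its indices is zero.
\end{definition}

The first lemma replaces $h\times h$ blocks by balanced matrices without
introducing denominators.

\begin{lemma}\label{lem:embed}
There is a $\Z$-linear map $X^\circ\mapsto X$ from $h\times h$ matrices to
balanced $I\times I$ matrices, with entries in any $\Z$-module, such that
\[
 \ws{X_{ij}\otimes Y_{jk}\otimes Z_{ki}}
 =\sum_{i,j,k=1}^h X^\circ_{ij}\otimes Y^\circ_{jk}\otimes Z^\circ_{ki}
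\]
for all $X^\circ,Y^\circ,Z^\circ$.
\end{lemma}
\begin{proof}
Let $\mathbf e_0,\ldots,\mathbf e_h$ be the unit vectors of $\Z^I$ and let
$\mathbf 1$ be their sum. Let $w$ be the vector of weights and let $W$ be the
diagonal matrix with diagonal $w$. Let $L$ have the columns
$\mathbf e_l-w_l\mathbf e_0$ and let $R$ have the rows $(\mathbf e_l-w)^T$, for
$l=1,\ldots,h$. Then $w^TL=0$, $R\mathbf 1=0$, and $RL$ is the identity matrix.

Set $X=LX^\circ RW$. We have $w^TX=0$ and $Xw=LX^\circ R\mathbf 1=0$, so $X$ is
balanced. The left side of the claimed identity is the trace of
$(XW)(YW)(ZW)$, where entries are multiplied by $\otimes$. Since
$XW=LX^\circ R$ and $RL$ is the identity, this is the trace of
$X^\circ Y^\circ Z^\circ$.
\end{proof}

The second lemma identifies the terms that survive in an aggregated product. Call
a function $f(i,j,k)$ \emph{admissible} if it is given as a sum of six balanced
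components
\[
 f=f^{ij}+f^{jk}+f^{ki}+f^i+f^j+f^k,
\]
each depending only on the indices in its superscript. For a subset $S$ of the
three symbols $i,j,k$, let $f^{[S]}$ be the sum of the components whose indices
all belong to $S$.

\begin{lemma}\label{lem:aggregate}
If $f_1,f_2,f_3$ are admissible, then
\[
 \sum_{S\subseteq\{i,j,k\}}(-1)^{3-|S|}
 \ws{f_1^{[S]}\otimes f_2^{[S]}\otimes f_3^{[S]}}
 =\sum_{(\alpha,\beta,\gamma)}\ws{f_1^\alpha\otimes f_2^\beta\otimes f_3^\gamma},
\]
where $(\alpha,\beta,\gamma)$ runs over the six orderings of $ij,jk,ki$.
\end{lemma}
\begin{proof}
Expand the left side into products of three components. By inclusion and
exclusion, a product has coefficient $1$ if all three indices occur in it, and
coefficient $0$ otherwise. If an index occurs in exactly one component, then the
weighted sum over this index vanishes. We may therefore assume that each index
occurs at least twice. Three components have at most six indices in total. Hence
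each component has two indices and each index occurs exactly twice, which means
that the superscripts are $ij,jk,ki$ in some order.
\end{proof}

We can now construct the schemes.

\begin{theorem}\label{thm:square}
For every positive integer $n$ divisible by $4$, there is a
$C_3\times\Z_2$-invariant $n\times n$ matrix multiplication scheme over $\Z$ of
rank at most
\[
 r(n)=\frac{n^3}{3}+\frac{27n^2}{8}+\frac{61n}{6}+12.
\]
Over a field of characteristic $2$, there is such a scheme of rank at most
$r(n)-n^2/8$.
\end{theorem}
\begin{proof}
For $1\leq i,j\leq h$, write $\bar\imath=n+1-i$ and put
\[
 D^\circ_{ij}=x_{ij},\qquad P^\circ_{ij}=x_{i\bar\jmath},\qquad
 Q^\circ_{ij}=x_{\bar\imath j},\qquad E^\circ_{ij}=x_{\bar\imath\bar\jmath}.
\]
Let $D,P,Q,E$ be the balanced matrices given by Lemma~\ref{lem:embed}. The
involution $\sigma$ exchanges $D$ with $E$ and $P$ with $Q$. For balanced
matrices $X,Y,Z$, define
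\[
 \mu(X,Y,Z)=\ws{[X_{ij},Y_{jk},Z_{ki}]},\qquad
 \nu(X)=\ws{X_{ij}\otimes X_{jk}\otimes X_{ki}},\qquad
 \rho(X)=\ws{X_{ij}\otimes X_{ki}\otimes X_{jk}}.
\]
Block multiplication and Lemma~\ref{lem:embed} give
\begin{equation}\label{eq:blocks}
 \M_n=\nu(D)+\nu(E)+\mu(D,P,Q)+\mu(E,Q,P).
\end{equation}

Next, let
\[
 \tau=\sum_{l\in I}w_lD_{ll},\qquad d_i=D_{ii}-\tau,\qquad e_i=\sigma d_i.
\]
Both $d$ and $e$ are balanced, because the weights sum to $1$. Consequently the
functions
\begin{align*}
 F_{ijk}&=-D_{ij}+Q_{jk}-P_{ki}+d_i+d_j-e_k,\\
 H_{ijk}&=D_{ij}+D_{jk}+D_{ki}-d_i-d_j-d_k
\end{align*}
are admissible, and so are their cyclic shifts. We will also need
\begin{align*}
 \hat D_{ij}&=D_{ij}-d_i-d_j,& \hat Q_{ij}&=Q_{ij}+d_i-e_j,\\
 \hat E_{ij}&=E_{ij}-e_i-e_j,& \hat P_{ij}&=P_{ij}+e_i-d_j.
\end{align*}
Note that $\sigma$ exchanges $\hat D$ with $\hat E$ and $\hat P$ with $\hat Q$.

We first apply Lemma~\ref{lem:aggregate} to the three functions
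\begin{align*}
 F_{ijk}&=-D_{ij}+Q_{jk}-P_{ki}+d_i+d_j-e_k,\\
 F_{kij}&=\phantom{-}Q_{ij}-P_{jk}-D_{ki}+d_i-e_j+d_k,\\
 F_{jki}&=-P_{ij}-D_{jk}+Q_{ki}-e_i+d_j+d_k.
\end{align*}
For $S=\{i,j\}$ the three factors are $-\hat D_{ij},\hat Q_{ij},-\hat P_{ij}$.
For $S=\{i\}$ they are $d_i,d_i,-e_i$. The other subsets of size two and one give
the cyclic shifts of these products, and the empty set gives zero. On the right
side of the lemma, the three cyclic shifts of $(ij,jk,ki)$ contribute
$\mu(D,P,Q)$. The other three orderings contribute $-\rho(D)$, $\rho(Q)$ and
$-\rho(P)$. With $\Phi=\ws{F_{ijk}\otimes F_{kij}\otimes F_{jki}}$ we obtain
\begin{equation}\label{eq:F}
 \Phi-\sum_{i,j}w_iw_j[\hat D_{ij},\hat Q_{ij},\hat P_{ij}]
 -\sum_iw_i[d_i,d_i,e_i]
 =\mu(D,P,Q)-\rho(D)+\rho(Q)-\rho(P).
\end{equation}

We then apply the lemma to three copies of $H_{ijk}$ and divide by $3$. With
$\Psi=\frac13\ws{H_{ijk}^{\otimes3}}$ this gives
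\begin{equation}\label{eq:H}
 \Psi-\sum_{i,j}w_iw_j\hat D_{ij}^{\otimes3}-\sum_iw_id_i^{\otimes3}
 =\nu(D)+\rho(D).
\end{equation}
We will see below that $\Psi$ can be written without a division.

Add \eqref{eq:F}, \eqref{eq:H} and their images under $\sigma$. All terms
involving $\rho$ cancel, and by~\eqref{eq:blocks} we get
\begin{equation}\label{eq:main}
 \M_n=\Phi+\sigma\Phi+\Psi+\sigma\Psi
 -\sum_{i,j}w_iw_jT_{ij}-\sum_iw_i(d_i+e_i)^{\otimes3},
\end{equation}
where
\[
 T_{ij}=\hat D_{ij}^{\otimes3}+\hat E_{ij}^{\otimes3}
 +[\hat D_{ij},\hat Q_{ij},\hat P_{ij}]+[\hat E_{ij},\hat P_{ij},\hat Q_{ij}].
\]
This is $\M_2$ with $(x_{11},x_{12},x_{21},x_{22})$ replaced by
$(\hat D_{ij},\hat Q_{ij},\hat P_{ij},\hat E_{ij})$. We write it as a sum of
seven products using~\eqref{eq:strassen}.

It remains to decompose $\Psi$. The function $H_{ijk}$ is invariant under cyclic
shifts of its indices. Since $D_{ii}=d_i+\tau$, we have
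\[
 H_{iij}=D_{ij}+D_{ji}-d_i-d_j+\tau=H_{jji},\qquad H_{iii}=3\tau.
\]
The triples $(i,i,j)$ and $(j,j,i)$ have the weights $w_j$ and $w_i$. Therefore
\begin{equation}\label{eq:psi}
 \Psi=\sum_{i<j<k}w_iw_jw_k\bigl(H_{ijk}^{\otimes3}+H_{ikj}^{\otimes3}\bigr)
 +\sum_{i<j}(w_i+w_j)H_{iij}^{\otimes3}+9\tau^{\otimes3}.
\end{equation}
All coefficients are integers. The middle sum has a nonzero coefficient only
when $w_i=w_j$, which happens for $\binom{m+1}{2}+\binom m2=m^2$ pairs.

Let $N=|I|=2m+1$. The number of products in~\eqref{eq:main} is at most
\[
 2N^3+2\left(2\binom N3+m^2+1\right)+7N^2+N
 =\frac{64m^3}{3}+54m^2+\frac{122m}{3}+12=r(n).
\]
In characteristic $2$, the middle sum of~\eqref{eq:psi} and its image under
$\sigma$ vanish. This removes $2m^2=n^2/8$ products.

Finally we check the symmetry. The group $C_3$ permutes the terms of $\Phi$ by
shifting $(i,j,k)$, and it fixes every multiple of a cube. The involution
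$\sigma$ exchanges the terms of $\Phi$ and $\Psi$ with those of $\sigma\Phi$ and
$\sigma\Psi$, and it fixes $d_i+e_i$. The seven terms of each $T_{ij}$ are
permuted by both groups, because~\eqref{eq:strassen} is invariant.
\end{proof}

\section{Products with a Common Factor}\label{sec:common}

Several products with the same left factor form one rectangular product. In this
section we omit the symbol $\otimes$. The three factors of a product always
belong to the first, second and third matrix space, in this order.

Our first construction labels the columns of the second matrix by the positions
of the first matrix. It pairs two columns whenever their labels lie in different
rows and different columns. For $n=2$ it gives the same count as the algorithm of
Hopcroft and Kerr~\cite{hk}, which also works with pairs of entries.

\begin{theorem}\label{thm:long}
For all $n,m\geq1$, the format $(n,m,nm)$ has a scheme over $\Z$ of rank at most
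\[
 \frac{nm\,(nm+n+m-1)}{2}.
\]
\end{theorem}
\begin{proof}
Let $i,k$ range over $\{1,\ldots,n\}$ and $j,l$ over $\{1,\ldots,m\}$. We use the
column labels $\kappa=(i,j)$ and $\lambda=(k,l)$, so that
\[
 \M_{n,m,nm}=\sum_\kappa\sum_{k,l}a_{kl}\,b_{l\kappa}\,c_{\kappa k}.
\]
Write $\kappa\sim\lambda$ if $i\neq k$ and $j\neq l$. For such labels let
\[
 s_{\kappa\lambda}=(a_{kl}-a_{ij})(b_{l\kappa}+b_{j\lambda})
 (c_{\kappa k}-c_{\lambda i}).
\]
Exchanging the labels changes the signs of the first and third factors, so
$s_{\kappa\lambda}=s_{\lambda\kappa}$. Let $S$ be the sum of these products over
all unordered pairs. Splitting the middle factor turns $S$ into a sum over
ordered pairs:
\[
 S=\sum_{\kappa}\sum_{\lambda\sim\kappa}(a_{kl}-a_{ij})\,b_{l\kappa}\,
 (c_{\kappa k}-c_{\lambda i}).
\]
In the terms containing $c_{\lambda i}$, write the first factor as
$(a_{il}-a_{ij})+(a_{kl}-a_{il})$, and exchange $\kappa$ and $\lambda$ in the
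contribution of the second summand. With
\[
 B_{kj}=\sum_{l\neq j}b_{j,(k,l)},\qquad C_{il}=\sum_{k\neq i}c_{(k,l),i},
\]
the result is
\[
 S=\sum_\kappa\Bigl(
 \sum_{k\neq i,\;l\neq j}(a_{kl}-a_{ij})\,b_{l\kappa}\,c_{\kappa k}
 -\sum_{l\neq j}(a_{il}-a_{ij})\,b_{l\kappa}\,C_{il}
 +\sum_{k\neq i}(a_{kj}-a_{ij})\,B_{kj}\,c_{\kappa k}\Bigr).
\]
On the other hand, for every $\kappa$ we have
\[
 \sum_{k,l}a_{kl}\,b_{l\kappa}\,c_{\kappa k}
 =a_{ij}\Bigl(\sum_lb_{l\kappa}\Bigr)\Bigl(\sum_kc_{\kappa k}\Bigr)
 +\sum_{k,l}(a_{kl}-a_{ij})\,b_{l\kappa}\,c_{\kappa k}.
\]
Separating the terms with $k=i$ or $l=j$ in the last sum, we find
\begin{align*}
 \M_{n,m,nm}=S+\sum_\kappa\Bigl(
 &a_{ij}\Bigl(\sum_lb_{l\kappa}\Bigr)\Bigl(\sum_kc_{\kappa k}\Bigr)
 +\sum_{l\neq j}(a_{il}-a_{ij})\,b_{l\kappa}\,(c_{\kappa i}+C_{il})\\
 &+\sum_{k\neq i}(a_{kj}-a_{ij})\,(b_{j\kappa}-B_{kj})\,c_{\kappa k}\Bigr).
\end{align*}
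There are $nm(n-1)(m-1)/2$ products in $S$, and there are $nm(n+m-1)$ others.
\end{proof}

The second construction starts from Pan's identity~\cite{pan72}, which computes
two independent $n\times n$ products with $n^3+3n^2$ multiplications; see
also~\cite{sb}. When the two left factors agree, some of the aggregated products
can be made to share their first factor. We use these products to process two
further columns.

\begin{theorem}\label{thm:two}
For every $n\geq1$, the format $(n,n,2n+2)$ has a scheme over $\Z$ of rank at most
$n^3+3n^2+2n+1$. The format $(n,n,2n+1)$ has a scheme over $\Z$ of rank at most
$n^3+3n^2$.
\end{theorem}
\begin{proof}
All indices range over $\{1,\ldots,n\}$. Split the $2n+2$ columns into two groups
of $n$ columns and two single columns, and name the variables so that the tensor
becomes
\[
 T=\sum_{i,j,k}a_{ij}b_{jk}c_{ki}+\sum_{i,j,k}a_{jk}y_{ki}z_{ij}
 +\sum_{i,k}a_{ik}f_ku_i+\sum_{i,k}a_{ik}g_kv_i.
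\]
Define
\[
 \varepsilon_k=g_k-b_{kk},\qquad \zeta_i=u_i+2v_i-z_{ii},\qquad
 \hat b_{jk}=b_{jk}+\varepsilon_k,\qquad \hat z_{ij}=z_{ij}+\zeta_i.
\]
Thus $\hat b_{kk}=g_k$ and $\hat z_{ii}=u_i+2v_i$. We abbreviate the following
sums:
\begin{gather*}
 \bar b_j=\sum_k\hat b_{jk},\qquad \bar y_i=\sum_ky_{ki},\qquad
 \bar c_k=\sum_ic_{ki},\qquad \bar z_j=\sum_i\hat z_{ij},\qquad
 \bar\varepsilon=\sum_k\varepsilon_k,\qquad \bar\zeta=\sum_i\zeta_i,\\
 r_i=\sum_ja_{ij},\qquad s_k=\sum_ja_{jk},\qquad t=\sum_ja_{jj}.
\end{gather*}
Let $U_{ijk}=a_{ij}+a_{jk}-a_{jj}$, and let
$\theta_{ijk}=\delta_{ij}-\delta_{jk}$ with the Kronecker delta. The main part of
the scheme is
\[
 S=\sum_{i,j,k}U_{ijk}\,(\hat b_{jk}+y_{ki}+\theta_{ijk}f_k)\,
 (c_{ki}+\hat z_{ij}-\theta_{ijk}v_i).
\]

Let $S_0$ be the same sum with $\theta_{ijk}$ replaced by $0$. Expanding its last
two factors gives the four sums
\begin{align*}
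 \sum_{i,j,k}U_{ijk}\hat b_{jk}c_{ki}
 &=\sum_{i,j,k}a_{ij}b_{jk}c_{ki}+\sum_{i,k}r_i\varepsilon_kc_{ki}
   +\sum_{j,k}(a_{jk}-a_{jj})\hat b_{jk}\bar c_k,\\
 \sum_{i,j,k}U_{ijk}y_{ki}\hat z_{ij}
 &=\sum_{i,j,k}a_{jk}y_{ki}z_{ij}+\sum_{i,k}s_ky_{ki}\zeta_i
   +\sum_{i,j}(a_{ij}-a_{jj})\bar y_i\hat z_{ij},\\
 \sum_{i,j,k}U_{ijk}\hat b_{jk}\hat z_{ij}
 &=\sum_{i,j}(a_{ij}-a_{jj})\bar b_j\hat z_{ij}
   +\sum_{j,k}(a_{jk}-a_{jj})\hat b_{jk}\bar z_j+\sum_ja_{jj}\bar b_j\bar z_j,\\
 \sum_{i,j,k}U_{ijk}y_{ki}c_{ki}&=\sum_{i,k}(r_i+s_k-t)y_{ki}c_{ki}.
\end{align*}

The coefficient $\theta_{ijk}$ is nonzero only if $i\neq k$ and $j\in\{i,k\}$. In
both cases $U_{ijk}=a_{ik}$. Hence
\begin{align*}
 S-S_0&=\sum_{i\neq k}a_{ik}\bigl(f_k(\hat z_{ii}-\hat z_{ik})
       +(\hat b_{kk}-\hat b_{ik})v_i-2f_kv_i\bigr)\\
 &=\sum_{i,k}a_{ik}(f_ku_i+g_kv_i)-\sum_{i,j}a_{ij}f_j\hat z_{ij}
   -\sum_{j,k}a_{jk}\hat b_{jk}v_j+2\sum_ja_{jj}f_jv_j.
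\end{align*}
In the two sums with a minus sign, write the first factor as
$(a_{ij}-a_{jj})+a_{jj}$ and $(a_{jk}-a_{jj})+a_{jj}$, respectively. Collecting
all terms, we obtain
\begin{equation}\label{eq:two}
\begin{aligned}
 S-T={}&\sum_{j\neq k}(a_{jk}-a_{jj})\,\hat b_{jk}\,(\bar c_k+\bar z_j-v_j)
 +\sum_{i\neq j}(a_{ij}-a_{jj})\,(\bar b_j+\bar y_i-f_j)\,\hat z_{ij}\\
 &+\sum_ja_{jj}(\bar b_j-f_j)(\bar z_j-v_j)+\sum_ja_{jj}f_jv_j+\Xi,
\end{aligned}
\end{equation}
where
\begin{align*}
 \Xi={}&\sum_{i,k}\bigl((r_i+s_k-t)y_{ki}c_{ki}
        +r_i\varepsilon_kc_{ki}+s_ky_{ki}\zeta_i\bigr)\\
 ={}&\sum_{i,k}(r_i+s_k-t)(y_{ki}+\varepsilon_k)(c_{ki}+\zeta_i)
  -\sum_k(s_k-t)\,\varepsilon_k\,(\bar c_k+\bar\zeta)\\
 &-\sum_i(r_i-t)(\bar y_i+\bar\varepsilon)\,\zeta_i-t\,\bar\varepsilon\,\bar\zeta.
\end{align*}
The last equality follows by comparing the coefficients of $y_{ki}c_{ki}$,
$\varepsilon_kc_{ki}$, $y_{ki}\zeta_i$ and $\varepsilon_k\zeta_i$.
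Solving~\eqref{eq:two} for $T$ gives a scheme with
\[
 n^3+2n(n-1)+2n+(n^2+2n+1)=n^3+3n^2+2n+1
\]
products.

For the second claim, substitute $v_i=0$ and $g_k=b_{kk}$. This deletes the last
column from $T$ and makes every $\varepsilon_k$ zero. The $n$ products
$a_{jj}f_jv_j$ vanish, as do $n+1$ of the products in $\Xi$.
\end{proof}

\section{Results}\label{sec:results}

Table~\ref{tab:square} lists some values of Theorem~\ref{thm:square}. To our
knowledge, they are the smallest known ranks with integer coefficients for these
sizes. For comparison, combining the schemes of~\cite{mp} with two levels of
Strassen's algorithm gives $4557$ for $n=20$ and $7497$ for $n=24$. Over $F_2$,
the rank $47$ scheme of~\cite{fawzi} reduces these two numbers to $4371$ and
$7191$.

\begin{table}[ht]
\begin{tabular}{c|cc|ccc}
 $n$ & Pan~\cite{pan80} & Best of~\cite{dis,sz} & Over $\Z$ &
 Exponent over $\Z$ & Characteristic $2$\\\hline
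 20 & 4460  & 4340  & 4232  & 2.7874 & 4182\\
 24 & 7192  & 7000  & 6808  & 2.7771 & 6736\\
 28 & 10836 & 10550 & 10260 & 2.7717 & 10162\\
 32 & 15520 & 15096 & 14716 & 2.7690 & 14588\\
 40 & 28520 & 27748 & 27152 & 2.7676 & 26952
\end{tabular}
\medskip
\caption{Earlier ranks (left) and the ranks from Theorem~\ref{thm:square}
(right). The rational schemes of~\cite{lita} are not shown.}\label{tab:square}
\end{table}

These values are not records over $\Q$. For instance, the rank $14197$ scheme
of~\cite{lita} for $n=32$ is better than ours over every field in which its
denominators are invertible. For $n\leq16$, Theorem~\ref{thm:square} does not
improve on known schemes.

Theorem~\ref{thm:long} gives rank $165$ for the format $(3,5,15)$ and rank $184$
for $(4,4,16)$. Theorem~\ref{thm:two} gives rank $490$ for $(7,7,15)$ and rank
$505$ for $(7,7,16)$. The last scheme has exponent about $2.8020$, which is below
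$\log_2 7$. Perminov's survey of June 2026~\cite{perminov} covers the formats with
all dimensions at most $16$. It reports rank $335$ for $(3,10,15)$ and rank
$1022$ for $(7,14,16)$. Splitting the middle dimension in half, we obtain
\[
 2\cdot165=330\qquad\text{and}\qquad 2\cdot505=1010
\]
for these two formats, over $\Z$. For $n\leq6$, the first bound of
Theorem~\ref{thm:two} is weaker than known bounds over $\Q$.

We return to the two sizes of~\cite{mp}. Theorem~\ref{thm:long} with $m=n$
multiplies one $n\times n$ matrix by $n$ others at a cost of $n(n^2+2n-1)/2$
multiplications per product. For $n=5$ the total is $425$ instead of
$5\cdot93=465$. The rank $204$ scheme for $(5,5,12)$ in~\cite{perminov} has the
same cost per column, but two copies of it and one more column need $433$
multiplications. For $n=6$ the total is $846$ instead of $6\cdot153=918$. Over
$\Q$, Smirnov's scheme for $(3,3,6)$~\cite{sm} combined with Strassen's algorithm
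gives $840$, but it uses fractions.

\section{Conclusion}

The group $C_3\times\Z_2$, which led to the $6\times6$ scheme of Moosbauer and
Poole, also admits explicit integer schemes of rank $n^3/3+27n^2/8+O(n)$ for all
$n$ divisible by $4$. At $n=20$ their exponent is already below Strassen's. For
products with a common factor, we obtained two families of integer schemes that
improve recorded bounds over every field. It remains open whether the smaller
square ranks of~\cite{lita} can be attained over $\Z$. The question whether a
single $5\times5$ or $6\times6$ product can be computed with fewer than $93$ or
$153$ multiplications also remains open.

\end{document}
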